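\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\Algo}[1]{\textsc{#1}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Det}{\mathsf{D}}
\newcommand{\Ran}{\mathsf{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Identifying Undominated Arms from Duels with Indifferences:\\ Tight Bounds for Selection in Posets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many comparisons are needed to find the maximal elements of an unknown partial order with $n$ elements and width at most $w$, when a comparison returns either a strict preference or an indifference.
Daskalakis, Karp, Mossel, Riesenfeld and Verbin determined this number up to a factor of two and conjectured that their randomized algorithm is essentially optimal.
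We prove the conjecture: for $w=o(n)$, the randomized complexity is $(1+o(1))\frac{w+1}{2}n$.
The deterministic complexity is exactly $wn-\binom{w+1}{2}$, and for fixed $w$ the same leading terms hold for finding any fixed number of top layers.
The proofs rest on a lower bound method that resembles the one-versus-one reduction used in dueling bandits with indifferences.
The same method proves a conjecture of Lutz, de Panafieu, Scott and Stein on clustering with same-class queries.
\end{abstract}

\section{INTRODUCTION}

Many selection tasks give access to the alternatives only through pairwise comparisons.
Following the literature on dueling bandits, we call the alternatives \emph{arms} and the comparisons \emph{duels}.
When arms are judged by several criteria at once, as job candidates or conference submissions are, a duel need not have a winner.
The preferences then form a partial order, and a duel has three outcomes: the first arm wins, the second arm wins, or the judge is indifferent.
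The counterpart of the best arm is the set of undominated arms.

The cost of finding this set is governed by the \emph{width} $w$ of the order, which is the largest number of mutually indifferent arms.
\citet{DKMRV}, in work first circulated in 2007, analyzed the following procedure.
Keep the undominated arms seen so far, and let each new arm challenge them.
This takes at most $wn$ duels, and about $\frac{w+1}{2}n$ if the arms and their opponents are taken in random order.
Their lower bounds are about $\frac{w+1}{2}n$ for deterministic and $\frac{w+3}{4}n$ for randomized algorithms.
They conjectured that the randomized upper bound is essentially the truth.
To our knowledge, neither gap has been closed.

Both gaps have the same source.
An arm can be forced to take part in many indifferent duels before it meets a comparable arm.
However, a duel involves two arms, so adding up these counts loses a factor of two.
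The procedure above learns about one new arm per duel, and one has to rule out a cleverer schedule that makes progress on both participants.

We remove the loss with an idea that has a parallel in the algorithm of \citet{BHH} for finding Copeland winners in dueling bandits with indifferences.
Following \citet{Jain}, they decide a question about several categories \emph{one versus one}: two categories are examined at a time, and observations of all other categories are ignored.
What remains is a Bernoulli problem, which is controlled by a martingale built from a posterior distribution.
We apply a similar decomposition to the hard instance instead of the algorithm.
Our categories are the $w$ hidden chains that make up the order.
An indifference involves two arms, but it belongs to exactly one pair of chains.
Lower bounds for the $\binom w2$ two-chain problems therefore add up without any double counting.

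\paragraph{Outline and Contributions}
\begin{enumerate}
\item \textbf{Lower bounds (Section \ref{sec:lower}):}
Randomized algorithms with error probability $\delta$ need $\frac{w+1}{2}((1-\delta)n-w)$ duels in expectation, which proves the conjecture of \citet{DKMRV}.
Deterministic algorithms need $wn-\binom{w+1}{2}$ duels, which is exact for all $n\ge w$.

\item \textbf{Matching algorithms for several layers (Section \ref{sec:algorithm}):}
The lower bounds extend to finding the top $k$ layers of the order.
Two simple algorithms match them, so the leading constants are determined for all fixed $k$ and $w$.

\item \textbf{Optimal clustering with same-class queries (Section \ref{sec:clustering}):}
If items fall independently into classes with probabilities $p_1\ge\dots\ge p_w$, the optimal expected number of queries is $n\sum_j jp_j+O(1)$.
This proves the conjecture of \citet{Lutz}.
We also obtain the exact optimum for equal probabilities and a version for prescribed class sizes.
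\end{enumerate}

\section{PROBLEM FORMULATION}\label{sec:problem}

The set of arms $\cA=\{1,\dots,n\}$ carries an unknown strict partial order $\succ$.
In each round the learner picks two distinct arms $x,y$ and observes, without noise, which of the following holds:
\begin{itemize}
\item $x\succ y$ or $y\succ x$, in which case we call the duel \emph{strict};
\item $x\parallel y$, meaning that neither arm is above the other (an \emph{indifference}).
\end{itemize}
Indifference need not be transitive.
The learner knows a bound $w\le n$ on the width, that is, on the size of any set of mutually indifferent arms.

The \emph{depth} of an arm $x$ is the largest $d\ge0$ for which there are arms $x_1\succ\dots\succ x_d\succ x$.
In the \emph{$k$-selection} problem the learner must output the set $W_k$ of arms of depth less than $k$.
Thus $W_1$ is the set of undominated arms.
Arms of equal depth are mutually indifferent, so $|W_k|\le kw$.
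(\citet{DKMRV} ask for the minimal elements, which is the same problem with the order reversed.)

Let $\tau$ be the number of duels performed.
We assume that no duel is repeated, so $\tau\le\binom n2$.
We write $\Det_k(n,w)$ for the smallest worst-case value of $\tau$ over deterministic learners that are correct on every order of width at most $w$.
We write $\Ran_{k,\delta}(n,w)$ for the smallest worst-case value of $\E[\tau]$ over randomized learners that err with probability at most $\delta$ on each such order.

\subsection{RELATED WORK}

Sorting partial orders of bounded width was introduced by \citet{FT}.
\citet{DKMRV} determined the query complexity of sorting up to a constant factor and studied $k$-selection; their bounds appear in Table \ref{tab:bounds}.
Our randomized lower bound uses their distribution of instances, and what is new is its analysis.
Noisy duels on partial orders were considered by \citet{AR}.
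For preferences that need not be transitive, the targets studied include Copeland winners \citep{BHH}, Condorcet winners \citep{STV} and kings \citep{MPS}.

If the order is a union of mutually indifferent chains, a duel reveals whether two arms lie in the same chain.
This links the problem to learning a partition from same-class queries.
For a known number $w$ of classes, the deterministic complexity of that task is $(w-1)n-\binom w2$ \citep{RS,LM}.
The lower bound rests on the classical fact that any two color classes of a uniquely colorable graph induce a connected subgraph \citep{CH}.
Our deterministic lower bound is an adaptation of this argument.
Randomized strategies for partitions and for finding the largest class were studied by \citet{Dvorak} for three classes and by \citet{KST} up to constant factors in general.
\citet{Lutz} characterized the optimal algorithms for a uniformly random set partition, and left the case of independent labels as a conjecture.

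With two labels, it is standard to describe the learner's knowledge by components that are known up to a swap of the labels.
This is how the majority problem is analyzed \citep{SW,ARS}, and we use the same description.

\subsection{LOWER BOUNDS}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n\ge w\ge1$, $k\ge1$ and $\delta\in[0,1)$. Then
\begin{itemize}
\item[(i)] $\displaystyle \Ran_{k,\delta}(n,w)\ \ge\ \frac{w+1}{2}\big((1-\delta)n-kw\big)$;
\item[(ii)] $\Det_k(n,w)\ge w(n-kw)$ and $\Det_1(n,w)\ge wn-\binom{w+1}{2}$.
\end{itemize}
\end{theorem}

Part (i) is proved on a \emph{random chain instance}.
Fix probabilities $p_1\ge\dots\ge p_w>0$ that sum to one.
Each arm independently receives the label $j$ with probability $p_j$.
Independently of the labels, draw a uniformly random linear order of $\cA$, the \emph{priority order}.
Put $x\succ y$ if $x$ and $y$ have the same label and $x$ has the higher priority.
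The resulting order consists of at most $w$ mutually indifferent chains.

Call the graph on $\cA$ whose edges are the strict duels the \emph{strict graph}, and let $\kappa$ be its number of connected components when the learner stops.
The core of the paper is the following inequality, which makes no assumption on what the learner is trying to do.

\begin{lemma}[One-versus-one inequality]\label{lem:1v1}
On a random chain instance, every learner satisfies
\[
\E[\tau]\ \ge\ n\sum_{j=1}^w j\,p_j-\frac{w+1}{2}\,\E[\kappa].
\]
\end{lemma}

For equal probabilities this reads $\E[\tau]\ge\frac{w+1}{2}\E[n-\kappa]$.
In words, each merger of two components costs at least $\frac{w+1}{2}$ duels on average, however the duels are scheduled.
Part (i) follows because every component contains an arm that has never lost, and a reliable learner cannot leave many such arms.
The proofs are in Section \ref{app:lower}.

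\section{LEARNING ALGORITHMS}\label{sec:algorithm}

To match Theorem \ref{thm:lower}, almost every arm must be discarded after at most $w$ duels, or $\frac{w+1}{2}$ on average, even when $k>1$.

\subsection{RANDOMIZED SELECTION}

An arm has depth at least $k$ exactly if it lies below an arm of depth $k-1$, and there are at most $w$ of those.
Algorithm \ref{alg:frontier} tries them in random order.
For $k=1$ it is the algorithm of \citet{DKMRV}, and for $k>1$ it is a small variation of their approach.

\begin{algorithm}[ht]
\caption{\Algo{Frontier}}\label{alg:frontier}
\begin{algorithmic}[1]
\STATE \textbf{Input:} arms $\cA$, number of layers $k$
\STATE \textbf{Initialization:} $S\leftarrow\emptyset$
\FOR{each $x\in\cA$, in uniformly random order}
\STATE $F\leftarrow$ the arms of depth $k-1$ within $S$
\STATE Duel $x$ with the arms of $F$ in a fresh random order, stopping as soon as $x$ loses
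\IF{$x$ has not lost}
\STATE Duel $x$ with all arms of $S\setminus F$
\STATE $S\leftarrow$ the arms of depth less than $k$ within $S\cup\{x\}$
\ENDIF
\ENDFOR
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\subsection{DETERMINISTIC SELECTION}

Let \Algo{Scan} be Algorithm \ref{alg:frontier} with $k=1$ and with fixed orders in place of the random ones.
Running \Algo{Scan} once per layer may cost about $kwn$ duels.
To avoid the repetition, split $\cA$ into at most $b=\lceil\sqrt n\,\rceil$ blocks of size at most $b$, and run \Algo{Scan} on each block to find its undominated arms, the \emph{block winners}.
Then repeat the following $k$ times:
run \Algo{Scan} on the union of the block winners, output and delete the arms it returns, and recompute the winners of the blocks that lost an arm.

\begin{theorem}\label{thm:upper}
Let $n\ge kw$ and $\delta\in[0,1)$. Then
\begin{itemize}
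\item[(i)] $\displaystyle \Ran_{k,\delta}(n,w)\le(1-\delta)\Big(\frac{w+1}{2}\,n+k^2w^2\Big(1+\ln\frac{n}{kw}\Big)\Big)$;
\item[(ii)] $\Det_k(n,w)\le wn+2kw^2\lceil\sqrt n\,\rceil$ and $\Det_1(n,w)\le wn-\binom{w+1}{2}$.
\end{itemize}
\end{theorem}

The proof is in Section \ref{app:upper}.
Together with Theorem \ref{thm:lower} it gives the following.

\begin{corollary}
For all $n\ge w$ we have $\Det_1(n,w)=wn-\binom{w+1}{2}$.
For fixed $k$ and $\delta$ and $n\to\infty$,
\[
\Ran_{k,\delta}(n,w)\sim(1-\delta)\,\frac{w+1}{2}\,n\quad\text{if } w=o(n),
\qquad
\Det_k(n,w)\sim wn\quad\text{if } w=o(\sqrt n).
\]
\end{corollary}

\begin{table}[ht]
\centering
\caption{Coefficient of $n$ in the number of duels, for fixed $w$ and $k$ and error probability zero.}\label{tab:bounds}
\medskip
\begin{tabular}{lccc}
\toprule
 & \multicolumn{2}{c}{\citet{DKMRV}} & This paper\\
 & lower bound & upper bound & exact value\\
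\midrule
deterministic, $k=1$ & $(w+1)/2$ & $w$ & $w$\\
deterministic, $k\ge2$ & $(w+1)/2$ & $O(w+\log k)$ & $w$\\
randomized, $k=1$ & $(w+3)/4$ & $(w+1)/2$ & $(w+1)/2$\\
randomized, $k\ge2$ & $(w+3)/4$ & $w$ & $(w+1)/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{TRANSITIVITY OF COMPARABILITY}\label{sec:clustering}

If comparability is transitive, the arms fall into classes, and a duel tells whether two arms are in the same class.
Keeping only this bit gives the \emph{active clustering} problem of \citet{Lutz}.
A query is answered by ``same'' or ``different'', and the learner may stop only when a single partition of $\cA$ is consistent with the answers.
We call such a learner \emph{certifying}.

The \emph{clique algorithm} takes the arms one at a time, in random order.
It compares the new arm with one member of each class found so far, by decreasing class size, until the answer is ``same''.
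If this never happens, it opens a new class.
For independent labels its expected cost is asymptotic to $n\sum_j jp_j$, and \citet{Lutz} conjectured that this is optimal.
Part (i) below shows that it is optimal up to an additive term that does not depend on $n$ (proof in Section \ref{app:clustering}).

\begin{theorem}\label{thm:clustering}
Let $\tau$ be the number of queries of any certifying learner and $\tau_{\mathrm{cl}}$ that of the clique algorithm.
\begin{itemize}
\item[(i)] If the labels are independent with probabilities $p_1\ge\dots\ge p_w>0$, then
\[
\E[\tau]\ge n\sum_{j=1}^w jp_j-\binom{w+1}{2},
\qquad
\E[\tau_{\mathrm{cl}}]\le n\sum_{j=1}^w jp_j+\sum_{i,j:\,p_i>p_j}\frac{\sqrt{p_i}+\sqrt{p_j}}{\sqrt{p_i}-\sqrt{p_j}}.
\]
\item[(ii)] If moreover $p_1=\dots=p_w$, then for every $n\ge1$
\[
\E[\tau]\ \ge\ \E[\tau_{\mathrm{cl}}]
=\frac{w+1}{2}\,n-w\Big(1-\big(1-\tfrac1w\big)^n\Big)-\frac{w(w-1)}{4}\Big(1-\big(1-\tfrac2w\big)^n\Big).
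\]
\item[(iii)] If the labels are a uniformly random arrangement with prescribed class sizes $n_1\ge\dots\ge n_w\ge1$, and $n\ge2$, then for an absolute constant $c$
\[
\E[\tau]\ge\sum_{j=1}^w jn_j-c\,w^{3/2}\sqrt n\,\ln n,
\qquad
\E[\tau_{\mathrm{cl}}]\le\sum_{j=1}^w jn_j+c\,w^{3/2}\sqrt n\,\ln n.
\]
\end{itemize}
\end{theorem}

The lower bounds also hold for certifying learners that are tuned to the probabilities or to the class sizes, whereas the clique algorithm knows neither.

\section{CONCLUSION}

We determined the leading constants for finding the undominated arms, and the top $k$ layers, of a partial order of bounded width.
The lower bounds assign each indifference to a pair of chains instead of a pair of arms.
This splits the problem into two-label problems, and it also settles the cost of active clustering with independent labels.

Three questions remain.
For $k=1$ and $\delta=0$ our randomized bounds differ by $O(w^2(1+\ln(n/w)))$, so they do not give the constant when $w$ is proportional to $n$.
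A clustering learner that is promised at most $w$ classes can infer some answers without asking, and Theorem \ref{thm:clustering} does not cover such learners.
Finally, our duels are exact, and it would be interesting to find the leading constant under noisy ternary feedback of the kind studied by \citet{BHH}.

\appendix

\section{List of Symbols}

\begin{tabular}{ll}
\toprule
$n,\ w,\ k$ & number of arms, width bound (or number of labels), number of layers\\
$\tau$ & number of duels\\
$V_i,\ n_i$ & set and number of arms with label $i$\\
$N_{ij}$ & number of duels between $V_i$ and $V_j$, for $i<j$; all of them are indifferences\\
$\kappa_i$ & number of components of the strict graph inside $V_i$, so that $\kappa=\sum_i\kappa_i$\\
$C_{ij}$ & number of components of the graph of \emph{all} duels inside $V_i\cup V_j$\\
\bottomrule
\end{tabular}

\medskip\noindent
All counts refer to the time at which the learner stops, and isolated arms count as components.
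An arm is \emph{unbeaten} if it has lost no duel.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

A graph with $n$ vertices and $\kappa$ components has at least $n-\kappa$ edges.
Hence, on any union of mutually indifferent chains,
\begin{equation}\label{eq:count}
\tau\ \ge\ n-\kappa+\sum_{i<j}N_{ij}.
\end{equation}
We bound the terms $N_{ij}$ one at a time, starting from the case of two labels.

\begin{lemma}\label{lem:two}
Let $m$ items have independent labels in $\{0,1\}$, each equal to $1$ with probability $q\in(0,\frac12]$.
A deterministic adaptive procedure queries pairs of items, learns whether their labels are equal, and eventually stops.
Let $N$ be the number of answers ``different'' and $C$ the number of components of the graph of queried pairs.
Then
\begin{itemize}
\item[(i)] $\E[N]\ge qm-\frac12\E[C]$;
\item[(ii)] $\prob\big(N+\frac12C\le qm-\lambda\big)\le\exp(-\lambda^2/(8m))$ for all $\lambda>0$ and $m\ge1$.
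\end{itemize}
\end{lemma}

\begin{proof}
Fix a history of queries and answers.
As the procedure is deterministic, this history occurs exactly if the labels agree with all its answers.
Each answer constrains a single component of the current query graph.
So, given the history, the labelings of different components are independent.
Each component $K$ has exactly two possible labelings, which are complementary.
Let $e(K)\le\frac12$ be the conditional probability of the less likely one, with ties broken arbitrarily, and put $\Phi=\sum_Ke(K)$.
Initially $\Phi=qm$, and at the end $\Phi\le C/2$.

A query inside a component has a known answer and does not change $\Phi$.
Consider a query that joins two components $K$ and $K'$, with $a=e(K)\le b=e(K')$.
Let $\xi$ and $\xi'$ indicate that $K$ and $K'$, respectively, carry their less likely labeling.
The two possible answers correspond, in some order, to the events $\xi=\xi'$ and $\xi\ne\xi'$.
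Moreover,
\[
\prob(\xi\ne\xi')=b+a(1-2b)\in[b,\tfrac12].
\]
Thus each answer, and in particular ``different'', has probability at least $b$.

Before the answer is seen, the two labelings of $K\cup K'$ with $\xi=\xi'$ have probabilities $(1-a)(1-b)\ge ab$.
The two with $\xi\ne\xi'$ have probabilities $(1-a)b\ge a(1-b)$.
The expected value of $e(K\cup K')$ after the query is therefore $ab+a(1-b)=a$.
So $\Phi$ decreases by exactly $b$ in expectation.

Let $N'\le N$ count the answers ``different'' to joining queries.
We have shown that $N'+\Phi$, indexed by the joining queries and kept constant after the procedure stops, is a submartingale.
It starts at $qm$, has fewer than $m$ steps, and its increments are at most $2$ in absolute value.
Its final value is at most $N+C/2$.
Taking expectations gives (i), and Azuma's inequality gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:1v1}]
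Fix $i<j$ and put $U=V_i\cup V_j$.
Condition on the learner's random bits, the priority order, the set $U$, and all labels outside $U$.
The labels inside $U$ remain independent, and each equals $j$ with probability $q=p_j/(p_i+p_j)\le\frac12$.

The outcome of every duel that is not contained in $U$ is now determined.
Indeed, if exactly one of the arms is in $U$ the outcome is an indifference, and if neither is, both labels are fixed.
The outcome of a duel inside $U$ depends only on whether the two labels are equal, because the priorities are fixed.
Restricted to $U$, the learner is thus a procedure as in Lemma \ref{lem:two}, with $N=N_{ij}$ and $C=C_{ij}$.
Applying part (i) of that lemma and using $\E[q|U|]=np_j$, we obtain
\begin{equation}\label{eq:pair}
\E[N_{ij}]\ \ge\ np_j-\tfrac12\,\E[C_{ij}].
\end{equation}
Since $C_{ij}\le\kappa_i+\kappa_j$, we have $\sum_{i<j}C_{ij}\le(w-1)\kappa$.
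Substituting \eqref{eq:pair} into \eqref{eq:count} yields
\[
\E[\tau]\ \ge\ n-\E[\kappa]+n\sum_j(j-1)p_j-\frac{w-1}{2}\E[\kappa]
= n\sum_jjp_j-\frac{w+1}{2}\E[\kappa].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:components}
If a learner solves $k$-selection on a random chain instance with error probability at most $\delta$, then $\E[\kappa]\le kw+\delta n$.
\end{lemma}

\begin{proof}
Condition on the learner's random bits, all labels, and all observed outcomes.
This fixes the output $\widehat W$.
Let $\varepsilon$ be the conditional probability that $\widehat W$ is wrong.
We claim that
\begin{equation}\label{eq:kappa}
\kappa_i\le k+\varepsilon n_i\qquad\text{for every } i.
\end{equation}
Summing over $i$ and taking expectations then proves the lemma.

The claim is trivial if $n_i=0$.
If $|\widehat W\cap V_i|>k$, then $\varepsilon=1$ and the claim holds as well.
So assume $n_i\ge1$ and $|\widehat W\cap V_i|\le k$.

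Under the conditioning, the order of the chain $V_i$ is uniform among the linear orders of $V_i$ that agree with the observed duels.
Let $x\in V_i$ be unbeaten.
Moving $x$ to the top turns any such order into another one, and this map is at most $n_i$-to-one.
Hence $x$ is the top of its chain with probability at least $1/n_i$.

Every component of the strict graph contains an unbeaten arm, so at least $\kappa_i-k$ unbeaten arms of $V_i$ lie outside $\widehat W$.
The output is wrong if one of them is the top of the chain, and these events are disjoint.
Therefore $\varepsilon\ge(\kappa_i-k)/n_i$, which is \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}\,(i)]
Take $p_1=\dots=p_w=1/w$, so that $\sum_jjp_j=\frac{w+1}{2}$.
Every realization of the random chain instance has width at most $w$.
By Lemmas \ref{lem:1v1} and \ref{lem:components}, a learner with error probability at most $\delta$ satisfies
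\[
\E[\tau]\ \ge\ \frac{w+1}{2}\big(n-\E[\kappa]\big)\ \ge\ \frac{w+1}{2}\big((1-\delta)n-kw\big).
\]
The expectation includes the choice of the instance, so some fixed instance is at least as costly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}\,(ii)]
An adversary maintains the graph $G$ of pairs declared indifferent.
It answers a duel $\{x,y\}$ by $x\parallel y$ if $G$ remains $w$-colorable after adding this edge.
Otherwise it lets the arm with the smaller index win.
In the second case $x$ and $y$ have the same color in every proper $w$-coloring of the current graph, and hence of the final graph.

Fix a proper $w$-coloring of the final graph $G$, with possibly empty color classes $V_1,\dots,V_w$.
Order each class by index and make different classes indifferent.
This order has width at most $w$ and agrees with all answers.
The output must be correct for it, so the output contains at most $k$ arms of each class.

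\emph{Claim 1: $\kappa_i\le k$ for all $i$.}
Otherwise some unbeaten arm of $V_i$ is missing from the output.
Moving it to the top of its chain changes no answer and makes the output wrong.

\emph{Claim 2: for $i<j$, the two arms of any strict duel inside $V_i\cup V_j$ lie in the same component of $G[V_i\cup V_j]$.}
Otherwise, exchange the colors $i$ and $j$ on the component of one of the two arms.
This gives a proper coloring in which they have different colors, a contradiction.

By Claim 2, the graph $G[V_i\cup V_j]$ has at most $\kappa_i+\kappa_j$ components.
It has $N_{ij}$ edges, so $N_{ij}\ge n_i+n_j-\kappa_i-\kappa_j$.
Now \eqref{eq:count} and Claim 1 give
\[
\tau\ \ge\ (n-\kappa)+(w-1)(n-\kappa)\ \ge\ w(n-kw).
\]

Let $k=1$, so that $\kappa_i\le1$ for all $i$.
If $V_i$ and $V_j$ are both nonempty, $G$ has an edge between them.
Otherwise the two chains could be stacked into one, which changes $W_1$ but no answer.
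Together with Claim 2, this shows that $G[V_i\cup V_j]$ has at most one component, for every $i<j$.
Thus $N_{ij}\ge n_i+n_j-1$, and \eqref{eq:count} gives
\[
\tau\ \ge\ (n-w)+(w-1)n-\binom w2=wn-\binom{w+1}{2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
\emph{Correctness of Algorithm \ref{alg:frontier}.}
Let $A_t$ be the set of the first $t$ arms.
We show by induction that after $t$ steps, $S$ consists of the arms of depth less than $k$ within $A_t$, and that all relations inside $S$ are known.
Every arm of $A_t$ above a member of $S$ then belongs to $S$, so these depths can be computed within $S$.

Let $x$ be the next arm.
It has depth at least $k$ in $A_{t+1}$ exactly if it lies below an arm $y$ of depth at least $k-1$ in $A_t$.
A longest chain ending in $y$ contains an arm of depth exactly $k-1$.
By transitivity, the condition is therefore equivalent to $x$ lying below a member of $F$.

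If it does, then any arm below $x$ already had depth at least $k$, and $S$ needs no update.
If it does not, then $x$ has depth less than $k$.
Depths cannot decrease when an arm is added.
So all arms of depth less than $k$ in $A_{t+1}$ lie in $S\cup\{x\}$, and so do all arms above a member of $S\cup\{x\}$.
Lines 7--8 thus restore the invariant.

\emph{Part (i).}
The arms of $F$ are mutually indifferent, so $|F|\le w$.
If $x$ lies below some member of $F$, then line 5 takes at most $\frac{w+1}{2}$ duels in expectation.
Otherwise the step takes $|S|\le kw$ duels.
Given $A_t$, the $t$-th arm is uniform in $A_t$, and at most $kw$ arms have depth less than $k$ there.
So step $t$ is of the second kind with probability at most $\min\{1,kw/t\}$, and
\[
\E[\tau]\ \le\ \frac{w+1}{2}\,n+kw\sum_{t=1}^n\min\Big\{1,\frac{kw}{t}\Big\}
\ \le\ \frac{w+1}{2}\,n+k^2w^2\Big(1+\ln\frac{n}{kw}\Big).
\]
For $\delta>0$, return an arbitrary set with probability $\delta$ and run the algorithm otherwise.

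\emph{Part (ii).}
For $k=1$ we have $F=S$, so step $t$ of \Algo{Scan} takes at most $\min\{t-1,w\}$ duels.
These numbers sum to $wn-\binom{w+1}{2}$.

For general $k$, the arms of depth $d$ are the undominated arms that remain after all arms of smaller depth are deleted.
Every remaining dominated arm lies below a remaining undominated arm, and the latter is a block winner.
Hence each round of the block algorithm outputs exactly the next layer.
The initial scans take at most $wn$ duels.
In each round, scanning the at most $wb$ block winners takes at most $w^2b$ duels.
At most $w$ blocks lose an arm, and rescanning them takes at most $w^2b$ duels.
The total is at most $wn+2kw^2b$.
\end{proof}

\section{Proof of Theorem \ref{thm:clustering}}\label{app:clustering}

A clustering learner is a learner on a chain instance that ignores who wins the strict duels, so the notation and results of Section \ref{app:lower} apply.
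When a certifying learner stops, each class is connected by answers ``same'', since otherwise it could be split.
Any two nonempty classes are joined by an answer ``different'', since otherwise they could be merged.
Hence
\begin{equation}\label{eq:certify}
\kappa=|\{i:V_i\ne\emptyset\}|
\qquad\text{and}\qquad
C_{ij}=\mathbf 1\{V_i\cup V_j\ne\emptyset\}.
\end{equation}

For the clique algorithm, \eqref{eq:count} is an equality.
Moreover, each new arm adds at most one to $N_{ij}$, and the following holds.
\begin{itemize}
\item[($\ast$)] A new arm adds to $N_{ij}$ only if its label is $i$ or $j$ and the other of these two classes comes before its own in the trial order.
\end{itemize}
Here empty classes are placed last in the trial order, in a fixed way.

\begin{proof}[Proof of part (i)]
The lower bound is Lemma \ref{lem:1v1} with $\kappa\le w$.

For the upper bound, fix $i<j$ and let $B_t$ be the event that class $j$ comes before class $i$ after $t$ arms.
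By ($\ast$), arm $t+1$ adds to $N_{ij}$ with probability at most $p_j+(p_i-p_j)\prob(B_t)$.
Suppose $p_i>p_j$.
Let $X_t$ be the number of labels $i$ minus the number of labels $j$ among the first $t$ arms, and let $z=\sqrt{p_j/p_i}<1$.
Then
\[
\prob(B_t)\le\prob(X_t\le0)\le\E[z^{X_t}]=\big(1-(\sqrt{p_i}-\sqrt{p_j})^2\big)^t .
\]
Summing over $t$ gives
\[
\E[N_{ij}]\le np_j+\frac{p_i-p_j}{(\sqrt{p_i}-\sqrt{p_j})^2}
=np_j+\frac{\sqrt{p_i}+\sqrt{p_j}}{\sqrt{p_i}-\sqrt{p_j}} .
\]
If $p_i=p_j$, we simply have $\E[N_{ij}]\le np_j$.
Adding up these bounds and the at most $n$ answers ``same'' proves the claim.
\end{proof}

\begin{proof}[Proof of part (ii)]
By \eqref{eq:certify}, $\E[\kappa]=w(1-(1-1/w)^n)$ and $\E[C_{ij}]=1-(1-2/w)^n$.
Substituting these values into \eqref{eq:count} and \eqref{eq:pair} shows that the stated expression is a lower bound on $\E[\tau]$.

It remains to check that \eqref{eq:pair} is an equality for the clique algorithm.
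The first arm of $V_i\cup V_j$ adds nothing to $N_{ij}$.
For each later arm of $V_i\cup V_j$, whichever of the two classes comes first in the trial order is nonempty.
The arm adds one exactly if its label is the other one, which has conditional probability $\frac12$.
Thus $\E[N_{ij}]=\frac12\E[n_i+n_j-C_{ij}]=n/w-\frac12\E[C_{ij}]$.
\end{proof}

\begin{proof}[Proof of part (iii)]
Fix $i<j$, and put $U=V_i\cup V_j$, $m=n_i+n_j$ and $q=n_j/m$.
Condition on the learner's random bits, on $U$, and on the labels outside $U$.
Let $\prob_q$ be the law under which the labels inside $U$ are independent, equal to $j$ with probability $q$ and to $i$ otherwise.
Their true law is $\prob_q$ conditioned on the event that exactly $n_j$ of them equal $j$.
Since $n_j$ is a mode of the binomial distribution with parameters $m$ and $q$, that event has probability at least $1/(m+1)$.
Consequently,
\begin{equation}\label{eq:transfer}
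\prob_q(E)\le(m+1)^{-2}\quad\Longrightarrow\quad\prob(E)\le(m+1)^{-1}
\qquad\text{for every event } E .
\end{equation}

For the lower bound, apply Lemma \ref{lem:two}\,(ii) with $\lambda=4\sqrt{m\ln(m+1)}$, noting that $C_{ij}=1$.
By \eqref{eq:transfer}, $N_{ij}>n_j-\lambda-\frac12$ with probability at least $1-1/(m+1)$.
Therefore $\E[N_{ij}]\ge n_j-\lambda-\frac32$.

For the upper bound, let $Y_s$ be the number of labels $i$ minus the number of labels $j$ among the first $s$ arms of $U$ that the clique algorithm processes.
Let $Z$ be the number of $s\in\{0,\dots,m-1\}$ with $Y_s=0$.
By ($\ast$), an arm adds to $N_{ij}$ only if it arrives at a tie or joins the strictly smaller of the two classes.
An arm of the second kind increases the smaller of the two class sizes, which happens $n_j$ times in total.
So $N_{ij}\le n_j+Z$.

Under $\prob_q$, the process $Y$ is a $\pm1$ random walk that steps up with probability $1-q\ge\frac12$.
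Started from zero, it stays positive for the next $m$ steps with at least the probability that the symmetric walk does so, which is
\[
2^{-m}\binom{m-1}{\lfloor (m-1)/2\rfloor}\ \ge\ \frac{1}{3\sqrt m}.
\]
By the Markov property, $\prob_q(Z>r)\le\exp(-r/(3\sqrt m))$ for every integer $r\ge0$.
Taking $r=\lceil6\sqrt m\ln(m+1)\rceil$ and using \eqref{eq:transfer} and $Z\le m$, we get $\E[N_{ij}]\le n_j+r+1$.

Both error terms are $O(\sqrt{n_i+n_j}\,\ln n)$, and the Cauchy--Schwarz inequality gives $\sum_{i<j}\sqrt{n_i+n_j}\le w^{3/2}\sqrt n$.
Finally, $\kappa=w$ and $n+\sum_{i<j}n_j=\sum_jjn_j$, so both claims follow from \eqref{eq:count}.
\end{proof}

\end{document}
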